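# Extreme conditional expectile estimation beyond the oracle rate in heavy-tailed linear time series with known coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** Residual-based extreme value procedures are designed to match an oracle who observes the $n$ innovations attached to a sample of size $n$. We determine how far this oracle can be outperformed in linear time series with known coefficients and heavy-tailed innovations of extreme value index $\gamma<1/2$. An information bound, valid for every square-summable filter, rules out any gain in rate in ARMA models. By contrast, for coefficients $\pm\kappa j^{-b}$ and almost every choice of signs, the largest innovations of the remote past can be reconstructed from the sample. If $1/2<b<1/2+\gamma$, conditional expectiles of extreme level $\tau_n$ can then be estimated without extrapolation whenever $1-\tau_n\gg(n/\log n)^{-1/(2b-2\gamma)}$. Over a Hall class with least favourable parameters $\gamma$ and $\rho\in[-2\gamma,0)$, and if $1/2<b<1/2+\gamma/(1-2\rho)$, the extreme value index can be estimated at the rate $(n/\log n)^{\rho/(2b(1-2\rho)-2\gamma)}$. This is polynomially faster than the minimax rate for independent data, and the gain carries over to sufficiently extreme conditional expectiles. Among filters with coefficients $\mathrm O(j^{-b})$ and spectral density bounded away from 0, both thresholds on $b$, the range of levels and the rates are optimal, logarithms included.

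**MSC 2020 subject classifications:** Primary 62G32; secondary 62C20, 62M10.

**Keywords and phrases:** Expectiles, extreme value index, heavy tails, linear process, minimax lower bound, pre-sample innovations.

## 1. Introduction

### 1.1. Motivation

The conditional extremes of a time series are usually estimated by filtering the data and treating the residuals as if they were the innovations. This was justified for the Hill estimator by [16] in autoregressions, by [14] in ARMA models and by [11] for general parametric filters. Girard, Stupfler and Usseglio-Carleve [8] built such a theory for expectiles. Their Theorem 3.3 shows that, in ARMA models, residual-based estimators of the one-step ahead conditional expectile behave like those of an oracle who observes $\varepsilon_1,\ldots,\varepsilon_n$.

These results inherit two limitations of the oracle. First, estimation without extrapolation requires a level $\tau_n$ with $n(1-\tau_n)\to\infty$. Second, extrapolation is limited by the minimax rate $n^{\rho/(1-2\rho)}$ for the extreme value index, where $\rho$ is the second-order parameter (see [9], and also [4, 15]). A substantial improvement on [8] would therefore have to beat the oracle. The lower bounds just cited do not exclude this, because they concern independent data, whereas a stationary sample also depends on $\varepsilon_0,\varepsilon_{-1},\ldots$

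Three earlier works bear on this question. Drees [5] points out that the Hill estimator of the raw data can outperform its residual-based version for particular innovation distributions. Scheffel, Oesting and Stupfler [17] show that Peaks-over-Threshold statistics of long memory linear processes can converge faster than ordinary partial sums of these processes. Neither comparison is with the minimax rate for independent data. Fan, Shen, Wang and Wu [6] estimate the common law of $N$ sub-Gaussian variables from $n$ noisy linear measurements, and find that $n\ge N^{1-\mathrm o(1)}$ is needed. As far as we know, there is no minimax theory for the innovation tail of general linear processes.

We show that a fixed, stationary and invertible linear process, with a continuous and positive spectral density, can overcome both limitations by powers of $n$. We also find the best possible powers.

### 1.2. Residuals and pre-sample innovations

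The idea is easiest to see for $Y_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j}$ with $\psi_j=\pm\kappa j^{-b}$. For $j$ of order $N\ge n$, the innovation $\varepsilon_{-j}$ enters $(Y_1,\ldots,Y_n)$ through the vector $(\psi_{j+1},\ldots,\psi_{j+n})$, whose norm is of order $\sqrt n\,N^{-b}$. If the signs are irregular, these vectors are nearly orthogonal. Regressing the sample on each of them in turn then recovers $N$ past innovations with a uniform error of order $N^b\sqrt{(\log n)/n}$.

This error diverges, so that typical innovations are lost. However, the largest of these $N$ innovations are of order $N^\gamma$, and they remain visible as long as
$$N\ll H_n:=(n/\log n)^{1/(2b-2\gamma)}.\tag{1}$$
When $b<1/2+\gamma$, the sample thus holds a record of the extremes of a period much longer than itself. The reconstruction step is the correlation method of sparse recovery [7], applied to a Toeplitz matrix as in [10]. Our task is to obtain polynomially accurate tail estimates from such rough reconstructions, and to show that no other use of the data does better.

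Section 2.1 bounds the information on the innovation tail in an arbitrary linear process, and Section 2.2 constructs estimators that tolerate reconstruction errors as large as the threshold. Section 3 applies these tools to ARMA models, long memory models and filters with irregular signs. Section 4 discusses the scope of the results. Proofs are collected in the Supplementary Material.

## 2. General theoretical tools for tail estimation in heavy-tailed linear time series

We observe $\boldsymbol Y=(Y_1,\ldots,Y_n)^\top$, where
$$Y_t=\sum_{j\ge0}\psi_j\varepsilon_{t-j},\qquad\psi_0=1,\qquad\sum_{j\ge0}\psi_j^2<\infty.\tag{2}$$
The coefficients are fixed and known. The $\varepsilon_t$ are independent copies of a centred variable $\varepsilon$ with unknown law $F$ and survival function $\overline F$. The expectile $\xi_\tau(\varepsilon)$ minimises $\theta\mapsto\mathbb E\eta_\tau(\varepsilon-\theta)$, where $\eta_\tau(y)=|\tau-\mathbb 1\{y\le0\}|y^2$. With $\mathcal F_n=\sigma(\varepsilon_i,\,i\le n)$, the conditional expectile is
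$$\xi_\tau(Y_{n+1}|\mathcal F_n)=\sum_{j\ge1}\psi_j\varepsilon_{n+1-j}+\xi_\tau(\varepsilon).\tag{3}$$
In an invertible model, $\mathcal F_n$ is generated by $Y_n,Y_{n-1},\ldots$, so that (3) is the target of [8].

Fix $2<\alpha'<\alpha$ and $0<\beta\le2$, and put $\gamma=1/\alpha$ and $\rho=-\beta\gamma$. Fix also a constant $K$, sufficiently large in terms of $\alpha',\alpha,\beta$. We use uniform counterparts of the first- and second-order conditions of [8].

**Class $\mathcal D_1$** The law $F$ is centred, $\overline F$ is regularly varying with index $-\alpha$, and for $x\ge1$,
$$K^{-1}x^{-\alpha}\le\overline F(x)\le\mathbb P(|\varepsilon|>x)\le Kx^{-\alpha}.$$

**Class $\mathcal D_2$** The law $F$ is centred, and there are $a\in[\alpha',\alpha]$ and $c\in[K^{-1},K]$ such that for $x\ge1$,
$$\mathbb P(|\varepsilon|>x)\le Kx^{-a}\quad\text{and}\quad|x^a\overline F(x)-c|\le Kx^{-\beta}.$$

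In the Hall class $\mathcal D_2$ the extreme value index is $\gamma_F=1/a$, and its least favourable value is $\gamma$. Errors are absolute for $\gamma_F$ and relative for expectiles. A sequence $r_n$ is *attained* over a class if some estimator has error $\mathrm O_{\mathbb P}(r_n)$ uniformly over that class. It is a *lower rate* if, for some $\eta>0$,
$$\liminf_{n\to\infty}\ \inf_{\text{estimators}}\ \sup_F\ \mathbb P(|\text{error}|>\eta r_n)\ge1/4.$$

### 2.1. Lower bounds: the effective number of innovations

Set $\psi_j=0$ for $j<0$ and $\boldsymbol v_i=(\psi_{t-i})_{1\le t\le n}$, so that $\boldsymbol Y=\sum_{i\le n}\boldsymbol v_i\varepsilon_i$. The matrix $\boldsymbol\Gamma=\sum_{i\le n}\boldsymbol v_i\boldsymbol v_i^\top$ is positive definite, since $\boldsymbol v_1,\ldots,\boldsymbol v_n$ is a basis. The leverages $h_i=\boldsymbol v_i^\top\boldsymbol\Gamma^{-1}\boldsymbol v_i$ lie in $[0,1]$ and sum to $n$. For $u\ge3$, define the *effective number of innovations at height $u$* as
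$$M_n(u)=\sum_{i\le n}\min\left(1,\frac{h_iu^2}{\log u}\right).$$
It is nondecreasing in $u$, equals $n$ for white noise, and always satisfies
$$n\le M_n(u)\le nu^2/\log u.\tag{4}$$

We now perturb a reference law above the height $u$. Let $g(x)=(\alpha/8)|x|^{-\alpha-1}\mathbb 1\{|x|>1\}$. Let $w\ge0$ be a measurable function vanishing on $[0,1]$, and put $\|w\|^2=\int_1^\infty w^2(y)y^{1-\alpha}dy$. Denote by $\mu_{u,w}$ the probability measure having density $g(x)(1+w(|x|/u))$ away from 0 and its remaining mass at 0. Let $F_{u,w}=\mu_{u,w}*\mathcal N(0,1)$, and let $Q_{u,w}$ be the corresponding law of $\boldsymbol Y$. When $w=0$ we write $\mu_0$, $F_0$ and $Q_0$.

**Theorem 2.1.** *There are constants $C$ and $u_0$, depending only on $\alpha$, such that for every filter (2), every $n$, every $u\ge u_0$ and every $w$ with $\|w\|\le1$,*
$$d_{\mathrm{TV}}(Q_0,Q_{u,w})\le C\|w\|\sqrt{u^{-\alpha}M_n(u)}.$$

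No mixing, summability or invertibility assumption is involved. When extrapolating from a threshold $u_n\to\infty$, we consider levels $\tau_n'$ such that
$$1-\tau_n'\le u_n^{-\omega}\ \text{ for some }\omega>\alpha\max(1,\beta),\qquad u_n^{-\beta}\log(1-\tau_n')\to0.\tag{5}$$

**Corollary 2.1.** *Work in model (2).*

*(i) Let $\tau_n\uparrow1$ satisfy $\liminf\,(1-\tau_n)M_n((1-\tau_n)^{-\gamma})<\infty$. Then no estimator of $\xi_{\tau_n}(Y_{n+1}|\mathcal F_n)$ is relatively consistent uniformly over $\mathcal D_1$.*

*(ii) Let $u_n\to\infty$ satisfy $M_n(u_n)=\mathrm O(u_n^{\alpha+2\beta})$. Then $u_n^{-\beta}$ is a lower rate for $\gamma_F$ over $\mathcal D_2$. Under (5), $u_n^{-\beta}|\log(1-\tau_n')|$ is a lower rate for $\xi_{\tau_n'}(Y_{n+1}|\mathcal F_n)$ over $\mathcal D_2$.*

*Remark 1.* For white noise, (i) gives the requirement $n(1-\tau_n)\to\infty$, and (ii) gives the oracle rate $n^{-\beta/(\alpha+2\beta)}=n^{\rho/(1-2\rho)}$. Changing the index above a threshold is the device of [9]. The new difficulty is that infinitely many innovations contribute to $\boldsymbol Y$, so that those which are individually invisible could still be detected collectively. The logarithm in $M_n$ has the same origin as in sparse signal detection [12].

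### 2.2. Upper bounds: estimation from rough reconstructions

Let $I_n$ be a set of $N=N_n$ indices. Suppose that we have statistics
$$\widehat\varepsilon_i=\varepsilon_i+D_i,\qquad D_i=\sum_{l\ne i}d_{il}\varepsilon_l\qquad(i\in I_n),$$
with nonrandom weights, and a threshold $u=u_n\to\infty$ such that
$$\max_{i\in I_n}\sum_{l\ne i}d_{il}^2=\mathrm o(u^2)\quad\text{and}\quad\sup_{F\in\mathcal D_2}\mathbb P\left(\max_{i\in I_n}|D_i|>u\right)\to0.\tag{6}$$

Errors of this size bias the usual estimators. We remove the bias by using the bulk of the $\widehat\varepsilon_i$ as a sample from the distribution of the errors. Fix a nondecreasing, twice continuously differentiable function $\varphi$, equal to 0 on $(-\infty,2]$ and to 1 on $[3,\infty)$. For $r\in\{1,2\}$, set $\varphi_r(x)=\varphi(x/r)$ and
$$P_{r,a}(z)=\int_1^\infty\varphi_r(y+z)\,ay^{-a-1}dy,\qquad S_r=\sum_{i\in I_n}\varphi_r(\widehat\varepsilon_i/u),\qquad T_r(a)=\sum_{i\in I_n}P_{r,a}(\widehat\varepsilon_i/u).$$
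Let $\widehat a$ be the smallest minimiser over $[\alpha',\alpha]$ of
$$a\mapsto\left|\log\frac{T_1(a)}{T_2(a)}-\log\frac{S_1}{S_2}\right|,$$
with $\widehat a=\alpha$ if $S_2=0$. Extrapolating in the manner of [18], define
$$\widehat\gamma=1/\widehat a,\qquad\widehat\lambda=\frac{S_1}{T_1(\widehat a)},\qquad\widehat\xi^\star_{\tau_n'}=u\left(\frac{\widehat\lambda}{(\widehat a-1)(1-\tau_n')}\right)^{\widehat\gamma}.$$

**Theorem 2.2.** *Assume (6) and $u_n^{\alpha+2\beta}=\mathrm O(N)$. Then $\widehat\gamma-\gamma_F=\mathrm O_{\mathbb P}(u_n^{-\beta})$ and, under (5),*
$$\frac{\widehat\xi^\star_{\tau_n'}}{\xi_{\tau_n'}(Y_{n+1}|\mathcal F_n)}-1=\mathrm O_{\mathbb P}\left(u_n^{-\beta}|\log(1-\tau_n')|\right),$$
*both uniformly over $\mathcal D_2$.*

*Remark 2.* With $k$ exceedances, Condition (2) of [8] requires errors $\mathrm o_{\mathbb P}(u/\sqrt k)$ at height $u$. Condition (6) allows errors of order $u$. What makes this possible is that $D_i$ is a linear function of the *other* innovations.

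## 3. Applications of the general results

Write $\Psi(z)=\sum_{j\ge0}\psi_jz^j$. We call the filter *nondegenerate* if $|\Psi|$ is essentially bounded away from 0 on the unit circle, that is, if the spectral density is bounded away from 0.

### 3.1. ARMA and long memory models

**Proposition 3.1.** *The following bounds hold for $n$ large enough and all $u\ge3$, with $C$ depending only on the filter.*

*(i) In a causal ARMA$(p,q)$ model, $M_n(u)\le n+\max(p,q)\,u^2/\log u$.*

*(ii) If the filter is nondegenerate and $\psi_j=\kappa j^{-b}$ for all large $j$, with $1/2<b<1$, then $M_n(u)\le3n+Cu^2(\log n)/\log u$.*

*(iii) If the filter is nondegenerate and $\psi_j=\mathrm O(j^{-b})$, with $b>1/2$, then*
$$M_n(u)\le C\left[n+(nu^2/\log u)^{1/(2b)}\right].$$

**Corollary 3.1.** *In cases (i) and (ii) of Proposition 3.1, uniformly consistent estimation of $\xi_{\tau_n}(Y_{n+1}|\mathcal F_n)$ over $\mathcal D_1$, for $\tau_n\uparrow1$, requires $n(1-\tau_n)\to\infty$. Moreover, the lower rates of Corollary 2.1(ii) hold with $u_n=n^{1/(\alpha+2\beta)}$.*

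The two limitations of Theorem 3.3 in [8] are therefore unavoidable in ARMA models. Slow decay of the coefficients does not by itself remove them.

### 3.2. Filters with irregular signs

We keep the magnitudes of case (ii) and change the signs.

**Model $(R_b)$** Model (2) holds with $\psi_j=\kappa s_jj^{-b}$ for $j\ge j_0$. Here $b>1/2$, $\kappa\ne0$, $j_0\ge1$ and $s_j\in\{-1,1\}$, and $\psi_1,\ldots,\psi_{j_0-1}$ are arbitrary.

"Almost every sign sequence" refers to independent fair signs. The exceptional set depends only on $b$ and $j_0$. The signs are fixed once and for all, and the probabilities in our statements concern the innovations only.

We recall a theorem of Paley and Zygmund (see [13]). If $\sum_jc_j^2(\log j)^2<\infty$, then for almost every sign sequence $\sum_js_jc_jz^j$ converges uniformly on the unit circle, and hence on the closed unit disk. Thus $\Psi$ is continuous on this disk. If $\sum_{j<j_0}\psi_jz^j$ has no zero there, neither has $\Psi$ for $|\kappa|$ small. The process is then invertible, with a continuous and positive spectral density.

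For $N\ge n$, we reconstruct the innovations indexed by $I_n=\{-2N+1,\ldots,-N\}$ through
$$\widehat\varepsilon_i=\boldsymbol v_i^\top\boldsymbol Y/\|\boldsymbol v_i\|^2.\tag{7}$$
These statistics have the form considered in Section 2.2, with $d_{il}=\boldsymbol v_i^\top\boldsymbol v_l/\|\boldsymbol v_i\|^2$.

**Proposition 3.2.** *Work in model $(R_b)$ and fix $A>1$. For almost every sign sequence there is $C_1<\infty$ such that, whenever $n\le N\le n^A$,*
$$\max_{i\in I_n}\sum_{l\ne i}d_{il}^2=\mathrm O\left(\frac{N^{2b}}n\right)\quad\text{and}\quad\sup_{F\in\mathcal D_1\cup\mathcal D_2}\mathbb P\left(\max_{i\in I_n}|\widehat\varepsilon_i-\varepsilon_i|>C_1N^b\sqrt{\frac{\log n}n}\right)\to0.$$

#### 3.2.1. Estimation without extrapolation

Consider the Least Asymmetrically Weighted Squares (LAWS) estimator of [2, 8], computed on the reconstructions (7):
$$\widehat\xi_{\tau_n}=\operatorname*{arg\,min}_{\theta\in\mathbb R}\sum_{i\in I_n}\eta_{\tau_n}(\widehat\varepsilon_i-\theta).$$
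Our first main result shows that the quantity $H_n$ in (1) takes over the role of the sample size.

**Theorem 3.1.** *Let $b>1/2$, and let $\tau_n\uparrow1$ satisfy $1-\tau_n=\mathrm O(1/n)$.*

*(i) Suppose that the filter is nondegenerate, with $\psi_j=\mathrm O(j^{-b})$. Unless $(1-\tau_n)H_n\to\infty$, no estimator of $\xi_{\tau_n}(Y_{n+1}|\mathcal F_n)$ is relatively consistent uniformly over $\mathcal D_1$.*

*(ii) Suppose that $(1-\tau_n)H_n\to\infty$. Choose $k_n\to\infty$ with*
$$k_n^{b+1/2}=\mathrm o\left([(1-\tau_n)H_n]^{b-\gamma}\right),$$
*and let $N=\lceil k_n/(1-\tau_n)\rceil$. In model $(R_b)$, for almost every sign sequence, $\widehat\xi_{\tau_n}$ is relatively consistent uniformly over $\mathcal D_1$, and for each $F\in\mathcal D_1$,*
$$\sqrt{k_n}\left(\frac{\widehat\xi_{\tau_n}}{\xi_{\tau_n}(Y_{n+1}|\mathcal F_n)}-1\right)\xrightarrow{d}\mathcal N\left(0,\frac{2\gamma^3}{1-2\gamma}\right).$$

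*Remark 3.* Levels satisfying (ii) exist if and only if $b<1/2+\gamma$. The limit law is that of Theorem 3.3(i) in [8], but it now holds at levels where the oracle has no uniformly consistent estimator.

#### 3.2.2. Estimation with extrapolation

Our second main result concerns rates of convergence. Define
$$b^*=\frac12+\frac1{\alpha+2\beta}=\frac12+\frac\gamma{1-2\rho},\qquad u_n=\begin{cases}(n/\log n)^{1/[2b(\alpha+2\beta)-2]}&\text{if }b<b^*,\\ n^{1/(\alpha+2\beta)}&\text{if }b\ge b^*.\end{cases}$$

**Theorem 3.2.** *Let $b>1/2$ and let $\tau_n'$ satisfy (5). Over $\mathcal D_2$, consider the rate $u_n^{-\beta}$ for $\gamma_F$ and the rate $u_n^{-\beta}|\log(1-\tau_n')|$ for $\xi_{\tau_n'}(Y_{n+1}|\mathcal F_n)$.*

*(i) They are lower rates for every nondegenerate filter with $\psi_j=\mathrm O(j^{-b})$.*

*(ii) If $b<b^*$, they are attained in model $(R_b)$ for almost every sign sequence. One may apply the estimators of Section 2.2 to (7), with $N=\lfloor\eta u_n^{\alpha+2\beta}\rfloor$ and $\eta>0$ a small enough constant.*

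*(iii) If $b\ge b^*$, they are the oracle rates, and they are attained for white noise.*

*Remark 4.* Take $\gamma=1/3$, $\rho=-1/3$ and $b=3/5$. The rate for the extreme value index improves from $n^{-1/5}$ to $(n/\log n)^{-1/4}$. The range of levels accessible without extrapolation extends from $1-\tau_n\gg n^{-1}$ to $1-\tau_n\gg(n/\log n)^{-15/8}$.

*Remark 5.* If (4) is used in place of Proposition 3.1(iii), the proofs of Theorems 3.1(i) and 3.2(i) apply to *every* square-summable filter, with $b=1/2$ in the formulae for $H_n$ and $u_n$. No linear process therefore goes beyond $H_n=(n/\log n)^{1/(1-2\gamma)}$, or beyond the rate $(n/\log n)^{\rho/(1-2\rho-2\gamma)}$. Model $(R_b)$ approaches both exponents as $b\downarrow1/2$. For any fixed $\rho\in(-1,0)$, the exponent of this rate tends to the parametric value $-1/2$ as $\gamma\uparrow1/2$.

## 4. Discussion and perspectives

Knowing the coefficients of a time series model is commonly identified with observing its $n$ innovations, as in the benchmarks of Section 4.2 in [8]. As far as rates are concerned, this is correct for ARMA models. It can be wrong by a power of $n$ for other invertible linear processes.

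The gain requires knowledge of the coefficients at lags between $N$ and $3N$, the only ones used in (7). Some such knowledge is indispensable, since no uniform improvement is possible over a family of filters that contains white noise. Our examples thus mark the limits of the theory and are not proposed as a routine procedure. The results are asymptotic, the tuning depends on the class, and we have not studied finite-sample behaviour.

Three questions are left open: the case $\rho<-2\gamma$, the optimal rate within the range of Theorem 3.1(ii), and the existence of a similar effect in ARCH$(\infty)$ models.

# Supplementary Material

Appendices A and B deal with Section 2, and Appendices C and D with Section 3. The constant $C$ may change from line to line, and never depends on $n$, $u$ or $F$.

## Appendix A: General tools: Auxiliary results and their proofs

The first lemma is a variance form of the geometric Brascamp–Lieb inequality; see [1] for inequalities of this kind.

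**Lemma A.1.** *Let finitely many unit vectors $\boldsymbol e_i\in\mathbb R^n$ and numbers $h_i>0$ satisfy $\sum_ih_i\boldsymbol e_i\boldsymbol e_i^\top\preceq\mathbf I_n$. Let $\boldsymbol W\sim\mathcal N(0,\mathbf I_n)$ and $W_i=\boldsymbol e_i^\top\boldsymbol W$. If the $f_i(W_i)$ are centred and square-integrable, then*
$$\mathbb E\Big(\sum_if_i(W_i)\Big)^2\le\sum_ih_i^{-1}\,\mathbb Ef_i^2(W_i).$$

*Proof.* Let $c_{im}$, $m\ge1$, be the coefficients of $f_i$ in the orthonormal Hermite basis. The left-hand side equals
$$\sum_{m\ge1}\sum_{i,l}c_{im}c_{lm}(\boldsymbol e_i^\top\boldsymbol e_l)^m=\sum_{m\ge1}\Big\|\sum_ic_{im}\boldsymbol e_i^{\otimes m}\Big\|^2.$$
The matrix with columns $\sqrt{h_i}\boldsymbol e_i$ has operator norm at most 1. Hence $\|\sum_i\sqrt{h_i}\boldsymbol e_i\otimes\boldsymbol z_i\|^2\le\sum_i\|\boldsymbol z_i\|^2$ for any vectors $\boldsymbol z_i$. Take $\boldsymbol z_i=c_{im}h_i^{-1/2}\boldsymbol e_i^{\otimes(m-1)}$ and sum over $m$. □

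The second is a discrete form of the $L^2$ bound for Skorohod integrals (see [3]). We write $\mathbb E_l$ for integration with respect to $\varepsilon_l$ alone.

**Lemma A.2.** *Let $U_i$, $i\in I_n$, be square-integrable functions of the innovations with $\mathbb E_iU_i=0$. Then*
$$\mathbb E\Big(\sum_iU_i\Big)^2\le\sum_i\mathbb EU_i^2+\sum_{i\ne l}\mathbb E(U_i-\mathbb E_lU_i)^2.$$

*Proof.* The operators $1-\mathbb E_i$ are commuting orthogonal projections, and $U_i=(1-\mathbb E_i)U_i$. Thus $\mathbb E(U_iU_l)=\mathbb E[(U_i-\mathbb E_lU_i)(U_l-\mathbb E_iU_l)]$ for $i\ne l$. Apply $2xy\le x^2+y^2$. □

**Lemma A.3.** *Let $p=1-\tau\to0$. Uniformly over $\mathcal D_1$, $\xi_\tau(\varepsilon)\asymp p^{-\gamma}$. Uniformly over $\mathcal D_2$,*
$$\log\xi_\tau(\varepsilon)=\frac1a\log\frac c{(a-1)p}+\mathrm O(p^{\beta\gamma}).\tag{8}$$
*Uniformly over both classes, $\xi_\tau(Y_{n+1}|\mathcal F_n)/\xi_\tau(\varepsilon)=1+\mathrm O_{\mathbb P}(p^\gamma)$.*

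*Proof.* Since $\varepsilon$ is centred, for $\tau>1/2$ the first-order condition shows that $\xi_\tau(\varepsilon)$ is the unique positive solution of
$$\frac1x\int_x^\infty\overline F(y)\,dy=\frac p{1-2p}.\tag{9}$$
The left-hand side is decreasing. For $x\ge1$, it is of exact order $x^{-\alpha}$ in $\mathcal D_1$, and it equals $c(a-1)^{-1}x^{-a}(1+\mathrm O(x^{-\beta}))$ in $\mathcal D_2$. The solution is therefore of exact order $p^{-\gamma}$ and $p^{-1/a}$ respectively. Substituting this back gives (8), because $p\le p^{\beta/a}\le p^{\beta\gamma}$. Finally, the sum in (3) has a uniformly bounded second moment. □

**Lemma A.4.** *Let $a\in[\alpha',\alpha]$, $0<c\le1$ and $x\ge2$. Suppose that $|\mathbb P(\zeta>y)-cy^{-a}|\le Ly^{-a-\beta}$ for $y\ge x/2$. If $G$ is standard Gaussian and independent of $\zeta$, then*
$$|\mathbb P(\zeta+G>x)-cx^{-a}|\le C(Lx^{-a-\beta}+x^{-a-2}).$$

*Proof.* Condition on $G$. The event $\{|G|>x/2\}$ has probability $\mathrm O(x^{-a-2})$. On its complement, the conditional probability is $cx^{-a}(1-G/x)^{-a}+\mathrm O(Lx^{-a-\beta})$, and $(1-G/x)^{-a}=1+aG/x+\mathrm O(G^2/x^2)$. The linear term integrates to 0 by symmetry. □

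## Appendix B: General tools: Proofs of the main results

**Proof of Theorem 2.1.** Discard the indices with $h_i=0$. Put $\boldsymbol e_i=\boldsymbol\Gamma^{-1/2}\boldsymbol v_i/\sqrt{h_i}$, so that $\sum_ih_i\boldsymbol e_i\boldsymbol e_i^\top=\mathbf I_n$. Observing $\boldsymbol Y$ is equivalent to observing
$$\boldsymbol S=\boldsymbol\Gamma^{-1/2}\boldsymbol Y=\sum_i\sqrt{h_i}\,\zeta_i\boldsymbol e_i+\boldsymbol W,$$
where the $\zeta_i$ are independent with law $\mu_0$ or $\mu_{u,w}$, and $\boldsymbol W\sim\mathcal N(0,\mathbf I_n)$ is independent of them. We identify $Q_0$ and $Q_{u,w}$ with the corresponding laws of $\boldsymbol S$.

Write $\overline w(x)=w(|x|/u)$. A change of variables and the Cauchy–Schwarz inequality give, for $t>0$,
$$\int_{|x|>t}\overline w^2g\le C\|w\|^2u^{-\alpha}\min(1,u^2/t^2)\quad\text{and}\quad\int x^2\overline wg\le C\|w\|u^{2-\alpha}.\tag{10}$$
Since $\int g=1/4$ and $\int\overline wg\le Cu^{-\alpha}$, we can choose $u_0\ge3$ so that $\mu_{u,w}(\{0\})\ge1/2$.

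Set $c_0=(\alpha-2)/2$ and $t_i=\sqrt{c_0(\log u)/h_i}$. Then
$$\sum_i\min(1,u^2/t_i^2)\le CM_n(u).\tag{11}$$
Define $\mu^{(i)}$ like $\mu_{u,w}$, with $\overline w(x)$ replaced by $\overline w(x)\mathbb 1\{|x|\le t_i\}$. Let $Q_*$ be the law of $\boldsymbol S$ when $\zeta_i\sim\mu^{(i)}$ for every $i$. We compare $Q_*$ with $Q_{u,w}$, and then with $Q_0$.

*Control of the perturbation above $t_i$.* As $\mu^{(i)}(\{0\})\ge1/2$, the Cauchy–Schwarz inequality gives
$$\mathrm{KL}(\mu_{u,w}\|\mu^{(i)})\le\chi^2(\mu_{u,w}\|\mu^{(i)})\le\int_{|x|>t_i}\overline w^2g+2\Big(\int_{|x|>t_i}\overline wg\Big)^2\le\frac32\int_{|x|>t_i}\overline w^2g.$$
Additivity of the Kullback–Leibler divergence, the data processing and Pinsker inequalities, (10) and (11) yield
$$d_{\mathrm{TV}}^2(Q_*,Q_{u,w})\le C\|w\|^2u^{-\alpha}M_n(u).\tag{12}$$

*Control of the perturbation below $t_i$.* It suffices to prove a bound, uniform in $m$, when the sum defining $\boldsymbol S$ is restricted to $i\ge-m$. Indeed, the omitted part tends to 0 in $L^2$, and Gaussian measures are continuous in total variation under translation.

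The signed measure $\nu_i=\mu^{(i)}-\mu_0$ is symmetric, has total mass 0, is carried by $[-t_i,t_i]$, and vanishes if $t_i\le u$. For $\theta\in[0,1]$, let $\mathbb E^\theta$ denote expectation when $\zeta_i\sim\mu_0+\theta\nu_i$ for every $i$. Put $W_i=\boldsymbol e_i^\top\boldsymbol W$ and $Z_i=\sqrt{h_i}\zeta_i+W_i$. With $\phi$ the standard Gaussian density, define
$$p_i(z)=\int\phi(z-\sqrt{h_i}x)\,(\mu_0+\theta\nu_i)(dx),\qquad q_i(z)=\int\phi(z-\sqrt{h_i}x)\,\nu_i(dx),\qquad\ell_i=q_i/p_i.$$
The variable $Z_i$ has density $p_i\ge\phi/2$, and $\ell_i(Z_i)$ is centred. Moreover, $\boldsymbol S=Z_i\boldsymbol e_i+\boldsymbol R_i$, where
$$\boldsymbol R_i=\sum_{l\ne i}\sqrt{h_l}\zeta_l\boldsymbol e_l+(\boldsymbol W-W_i\boldsymbol e_i)$$
is independent of $(\zeta_i,W_i)$. For a measurable $f:\mathbb R^n\to[0,1]$, differentiating the finite product measure therefore gives
$$\frac d{d\theta}\mathbb E^\theta f(\boldsymbol S)=\sum_i\int\mathbb E^\theta f(z\boldsymbol e_i+\boldsymbol R_i)\,q_i(z)\,dz=\mathbb E^\theta\Big[f(\boldsymbol S)\sum_i\ell_i(Z_i)\Big].\tag{13}$$

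Let $J_i=\mathbb E^\theta\ell_i^2(Z_i)$. Given $\boldsymbol W$ the $Z_i$ are independent, so the expected conditional variance of $\sum_i\ell_i(Z_i)$ is at most $\sum_iJ_i$. The conditional mean of $\ell_i(Z_i)$ is a centred function of $W_i$, with second moment at most $J_i$. Lemma A.1 and the bound $h_i\le1$ give
$$\mathbb E^\theta\Big(\sum_i\ell_i(Z_i)\Big)^2\le2\sum_iJ_i/h_i.\tag{14}$$

By the symmetry and zero mass of $\nu_i$,
$$J_i\le2\int\frac{q_i^2}\phi=2\iint e^{h_ixy}\,\nu_i(dx)\nu_i(dy)=2\iint[\cosh(h_ixy)-1]\,\nu_i(dx)\nu_i(dy).$$
Here $|h_ixy|\le c_0\log u$. From $\cosh z-1\le z^2e^{|z|}/2$ and (10), we get
$$J_i\le Ch_i^2\|w\|^2u^{c_0+4-2\alpha}\,\mathbb 1\{t_i>u\}.$$
When $t_i>u$, we have $h_i=c_0u^{-2}(\log u)\min(1,u^2/t_i^2)$. Since $c_0+2-\alpha=-c_0$, (11) implies
$$\sum_iJ_i/h_i\le C\|w\|^2u^{-\alpha}M_n(u)\,u^{-c_0}\log u\le C\|w\|^2u^{-\alpha}M_n(u).$$
Apply the Cauchy–Schwarz inequality and (14) to (13), and integrate over $\theta$. This shows that $d_{\mathrm{TV}}^2(Q_0,Q_*)$ obeys the bound in (12). The triangle inequality completes the proof. □

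**Proof of Corollary 2.1.** We use the two-point argument: if two laws are at total variation distance at most $1/2$, any test between them errs with probability at least $1/4$ under one of them.

(i) Put $p=1-\tau_n$, and pass to a subsequence along which $pM_n(p^{-\gamma})$ is bounded. Let $w$ equal a constant $w_0\in[0,1]$ on $(1,\infty)$, small enough that $\|w\|\le1$. For $x\ge1$, we have $x^{-\alpha}/8\le\mu_{u,w}((x,\infty))\le x^{-\alpha}/4$. Consequently $\overline F_{u,w}(x)\asymp x^{-\alpha}$ on $[1,\infty)$, uniformly in $u$ and $w_0$. Lemma A.4 with $L=0$ gives
$$\overline F_{u,w}(x)=\tfrac18(1+w_0)x^{-\alpha}(1+\mathrm O(x^{-2}))\quad\text{for }x\ge2u.$$
Hence the symmetric laws $F_0$ and $F_{u,w}$ belong to $\mathcal D_1$.

By Lemma A.3, there is $c_1\in(0,1]$ such that eventually $\xi_{\tau_n}(\varepsilon)\ge c_1p^{-\gamma}$ throughout $\mathcal D_1$. Take $u=c_1p^{-\gamma}/2$. Then (9) shows that the ratio of the expectiles of $F_{u,w}$ and $F_0$ tends to $(1+w_0)^\gamma$. By Theorem 2.1,
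$$d_{\mathrm{TV}}(Q_0,Q_{u,w})\le Cw_0\sqrt{pM_n(p^{-\gamma})},$$
which is at most $1/2$ for a small fixed $w_0>0$. By the last statement of Lemma A.3, a uniformly consistent estimator would yield a consistent test, which is impossible.

(ii) Take $u=u_n$, $\delta=\eta u^{-\beta}$ with $0<\eta\le1$, and $w(y)=y^\delta-1$ for $y>1$. Set $a=\alpha-\delta$ and $c=\alpha u^{-\delta}/(8a)$, which tends to $1/8$. Then $\mu_{u,w}((x,\infty))=cx^{-a}$ for $x\ge u$, whereas for $1\le x<u$,
$$x^a\mu_{u,w}((x,\infty))-c=\frac{u^{-\delta}}8\left[\Big(\frac ux\Big)^\delta-1+\frac\delta a\left(\Big(\frac xu\Big)^a-1\right)\right].$$
In absolute value, this is at most $C\delta[1+\log(u/x)]\le Cx^{-\beta}$. By Lemma A.4 and the assumption $\beta\le2$, both $F_0$ and $F_{u,w}$ eventually belong to $\mathcal D_2$.

Since $w(y)\le\delta y^\delta\log y$, we have $\|w\|\le C\delta$ for large $n$. Theorem 2.1 bounds the total variation distance by $C\eta$, and we fix $\eta$ so that this is at most $1/2$. The two extreme value indices differ by at least $\delta/\alpha^2$, which proves the first claim.

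Now let $p=1-\tau_n'$. By (8), the logarithms of the two expectiles differ by
$$\left(\frac1a-\frac1\alpha\right)\log\frac{u^{-\alpha}}p+\mathrm O(\delta+p^{\beta\gamma}).$$
Under (5), $\log(u^{-\alpha}/p)\ge(1-\alpha/\omega)|\log p|$, and both $p^{\beta\gamma}$ and $p^\gamma$ are at most $u^{-\beta}$. The difference is thus of exact order $u^{-\beta}|\log p|$, which tends to 0. By Lemma A.3, passing to conditional expectiles changes relative errors by $\mathrm O_{\mathbb P}(u^{-\beta})$ only. The second claim follows. □

**Proof of Theorem 2.2.** All the bounds below are uniform over $\mathcal D_2$. Let $a$ and $c$ be the true parameters, and put $\lambda=cu^{-a}$ and $k=N\lambda$. By assumption, $k^{-1/2}=\mathrm O(u^{-\beta})$. The main step is to show that
$$S_r=\lambda T_r(a)+\mathrm O_{\mathbb P}(ku^{-\beta}),\qquad r=1,2.\tag{15}$$

Let $z_i$ be $D_i/u$ clipped to $[-1,1]$. It does not depend on $\varepsilon_i$, and it is a Lipschitz function of $\varepsilon_l$ with constant $|d_{il}|/u$. By (6), with probability tending to 1, $\widehat\varepsilon_i/u=\varepsilon_i/u+z_i$ for all $i\in I_n$. We may therefore make this substitution in (15).

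*Control of $S_r$.* For $|z|\le1$, since $\varphi_r'$ vanishes on $(-\infty,2]$, we have $P_{r,a}(z)=\int\varphi_r'(x)(x-z)^{-a}dx$. It follows that
$$\overline\varphi_r(z):=\mathbb E\varphi_r(\varepsilon/u+z)=\int\varphi_r'(x)\overline F(u(x-z))\,dx=\lambda P_{r,a}(z)+\mathrm O(\lambda u^{-\beta}).$$
Let $U_i=\varphi_r(\varepsilon_i/u+z_i)-\overline\varphi_r(z_i)$, so that $\mathbb E_iU_i=0$. Both $|U_i|$ and the Lipschitz constant of $U_i$ as a function of $z_i\in[-1,1]$ are at most $L_i=C(\mathbb 1\{\varepsilon_i>u\}+\lambda)$. Since $\mathbb EL_i^2\le C\lambda$,
$$\mathbb EU_i^2\le C\lambda\quad\text{and}\quad\mathbb E(U_i-\mathbb E_lU_i)^2\le C\lambda d_{il}^2/u^2\quad(l\ne i).$$
Lemma A.2 and (6) give $\sum_iU_i=\mathrm O_{\mathbb P}(\sqrt k)$. Hence
$$S_r=\lambda\sum_iP_{r,a}(z_i)+\mathrm O_{\mathbb P}(ku^{-\beta}).\tag{16}$$

*Control of $T_r(a)$.* The first two derivatives of $P_{r,a}$ are bounded on $\mathbb R$, so that
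$$T_r(a)-\sum_iP_{r,a}(z_i)=u^{-1}\sum_i\varepsilon_iP_{r,a}'(z_i)+\mathrm O\Big(u^{-2}\sum_i\varepsilon_i^2\Big).$$
Because $\varepsilon_i$ is centred, Lemma A.2 also applies to the variables $\varepsilon_iP_{r,a}'(z_i)$, and shows that their sum is $\mathrm O_{\mathbb P}(\sqrt N)$. After multiplication by $\lambda$, the right-hand side is thus $\mathrm O_{\mathbb P}(\sqrt k+ku^{-2})$. Together with (16) and $\beta\le2$, this proves (15).

*Conclusion.* The functions $z\mapsto P_{r,a'}(z)$ and $z\mapsto\partial_{a'}P_{r,a'}(z)$ are Lipschitz, uniformly in $a'\in[\alpha',\alpha]$. Also, $\max_i\mathbb E|\widehat\varepsilon_i|=\mathrm o(u)$ by (6). Therefore $T_r(a')/N$ and its derivative in $a'$ converge in probability, uniformly in $a'$, to
$$P_{r,a'}(0)=r^{-a'}\int\varphi'(x)x^{-a'}dx\ge6^{-\alpha}$$
and its derivative. In particular, the derivative of $\Lambda=\log(T_1/T_2)$ converges uniformly to $\log2$.

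By (15), $\log(S_1/S_2)=\Lambda(a)+\mathrm O_{\mathbb P}(u^{-\beta})$. The definition of $\widehat a$ gives
$$|\Lambda(\widehat a)-\Lambda(a)|\le2|\Lambda(a)-\log(S_1/S_2)|,$$
so that $\widehat a-a=\mathrm O_{\mathbb P}(u^{-\beta})$. Using (15) again, $\widehat\lambda/\lambda=1+\mathrm O_{\mathbb P}(u^{-\beta})$.

Finally, let $p=1-\tau_n'$. By (5) and (8),
$$\log\frac{\xi_{\tau_n'}(\varepsilon)}u=\frac1a\log\frac\lambda{(a-1)p}+\mathrm O(u^{-\beta}),$$
and $|\log\lambda|=\mathrm O(|\log p|)$. Hence $\log(\widehat\xi^\star_{\tau_n'}/\xi_{\tau_n'}(\varepsilon))=\mathrm O_{\mathbb P}(u^{-\beta}|\log p|)$. Conclude by the last statement of Lemma A.3. □

## Appendix C: Applications: An auxiliary result and its proof

The next lemma quantifies the near-orthogonality described in Section 1.2. See [10] for related bounds on random Toeplitz matrices.

**Lemma C.1.** *In model $(R_b)$, for almost every sign sequence there is $C<\infty$ such that, for all $n\ge2$, $i\le-j_0$ and $l\le n$ with $l\ne i$,*
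$$|\boldsymbol v_i^\top\boldsymbol v_l|\le C|i|^{-b}\|\boldsymbol v_l\|\sqrt{\log(n+|i|+|l|)}.$$

*Proof.* In the sum $\sum_{t=1}^n\psi_{t-i}\psi_{t-l}$, the terms with $t-l<j_0$ contribute at most $|\kappa||i|^{-b}\sqrt{j_0}\|\boldsymbol v_l\|$. The other terms add up to $\kappa^2X$, where
$$X=\sum_{t:\,t-l\ge j_0}s_{t-i}s_{t-l}(t-i)^{-b}(t-l)^{-b}.$$
The pairs $\{t-i,t-l\}$ are distinct edges of a disjoint union of paths. For independent fair signs, the products $s_{t-i}s_{t-l}$ are therefore independent fair signs as well.

Let $V$ be the sum of the squared coefficients in $X$, so that $\kappa^2V\le|i|^{-2b}\|\boldsymbol v_l\|^2$. By Hoeffding's inequality, $|X|>4\sqrt{V\log(n+|i|+|l|)}$ has probability at most $2(n+|i|+|l|)^{-8}$. This is summable over $(n,i,l)$. By the Borel–Cantelli lemma there are almost surely finitely many exceptions, and these can be absorbed in $C$. □

## Appendix D: Applications: Proofs of the main results

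**Proof of Proposition 3.1.** Write $\widetilde{\boldsymbol v}_i=\boldsymbol\Gamma^{-1/2}\boldsymbol v_i$. Then $h_i=\|\widetilde{\boldsymbol v}_i\|^2$ and $\sum_i\widetilde{\boldsymbol v}_i\widetilde{\boldsymbol v}_i^\top=\mathbf I_n$. Since $\boldsymbol\Gamma$ is the Toeplitz matrix with symbol $|\Psi|^2$, its eigenvalues lie between the essential infimum and supremum of $|\Psi|^2$ on the unit circle.

(i) If $\phi_1,\ldots,\phi_p$ are the autoregressive coefficients, then $\psi_j=\sum_{l=1}^p\phi_l\psi_{j-l}$ for $j>q$. For $i\le0$, the vector $\boldsymbol v_i$ is therefore a fixed linear function of its first $\max(p,q)$ coordinates. The matrix $\sum_{i\le0}\widetilde{\boldsymbol v}_i\widetilde{\boldsymbol v}_i^\top\preceq\mathbf I_n$ has rank at most $\max(p,q)$, whence $\sum_{i\le0}h_i\le\max(p,q)$. The indices $1,\ldots,n$ contribute at most $n$ to $M_n(u)$.

(ii) Let $R=\lceil\log n\rceil$, and let $E\subset\mathbb R^n$ be the space of polynomials in $t$ of degree less than $R$. For $j\ge2n$, expand $\psi_{j+t}=\kappa j^{-b}(1+t/j)^{-b}$ in powers of $t/j\le1/2$. The binomial coefficients are at most 1 in absolute value, so that
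$$\operatorname{dist}(\boldsymbol v_{-j},E)^2\le Cn4^{-R}j^{-2b}\le Cj^{-2b}.$$
Let $\boldsymbol\Pi$ be the orthogonal projection on $\boldsymbol\Gamma^{-1/2}E$. By nondegeneracy, $h_{-j}\le\|\boldsymbol\Pi\widetilde{\boldsymbol v}_{-j}\|^2+Cj^{-2b}$. Hence $\sum_{j\ge2n}h_{-j}\le R+C$. The remaining $3n$ indices contribute at most $3n$.

(iii) For $j\ge1$, nondegeneracy gives $h_{-j}\le C\|\boldsymbol v_{-j}\|^2\le Cnj^{-2b}$. Thus
$$M_n(u)\le n+1+\int_0^\infty\min\left(1,\frac{Cnu^2}{x^{2b}\log u}\right)dx\le C\left[n+(nu^2/\log u)^{1/(2b)}\right].\qquad\square$$

**Proof of Corollary 3.1.** In both cases, $M_n(u)\le C(n+u^2)$ whenever $\log u$ is at least a fixed positive multiple of $\log n$. Suppose that $np$, with $p=1-\tau_n$, is bounded along a subsequence. Then so is $pM_n(p^{-\gamma})\le C(np+p^{1-2\gamma})$. For $u_n=n^{1/(\alpha+2\beta)}$, we have $M_n(u_n)=\mathrm O(n)$. Apply Corollary 2.1. □

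**Proof of Proposition 3.2.** Fix a sign sequence for which $\Psi$ is bounded and Lemma C.1 holds, and put $\sigma=N^b/\sqrt n$. For $i\in I_n$, the lags appearing in $\boldsymbol v_i$ lie in $(N,3N]$, so that $\|\boldsymbol v_i\|^2\asymp\sigma^{-2}$. Consequently
$$\sum_{l\ne i}d_{il}^2\le\frac{\boldsymbol v_i^\top\boldsymbol\Gamma\boldsymbol v_i}{\|\boldsymbol v_i\|^4}\le C\sigma^2,\tag{17}$$
which is the first claim.

Set $g_l=\|\boldsymbol v_l\|\sqrt{\log(3N+|l|)}$. By Lemma C.1, $|d_{il}|\le C\sigma g_l/\sqrt n$ for $i\in I_n$ and $l\ne i$. Let
$$B=\sum_{j\ge0}\psi_j^2\log(4N+j)=\mathrm O(\log n).$$
If $l=t-j$ with $1\le t\le n$ and $j\ge0$, then $|l|\le N+j$. It follows that $\max_lg_l^2\le B$ and $\sum_lg_l^2\le nB$.

Fix $q\in(2,\alpha')$, so that $\mathbb E|\varepsilon|^q$ is bounded over $\mathcal D_1\cup\mathcal D_2$. With the truncation levels $x_l=g_l^{-1}\sqrt{n/\log n}$, we obtain
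$$|d_{il}|x_l\le\frac{C\sigma}{\sqrt{\log n}}\quad\text{and}\quad\sum_lx_l^{-q}\le Cn^{1-q/2}(\log n)^q\to0.\tag{18}$$
By Markov's inequality, with probability tending to 1, $|\varepsilon_l|\le x_l$ for all $l\le n$. On this event, every $D_i$ equals
$$D_i'=\sum_{l\ne i}d_{il}\varepsilon_l\mathbb 1\{|\varepsilon_l|\le x_l\}.$$

Since $\varepsilon$ is centred, (18) gives $|\mathbb ED_i'|\le C\sum_l|d_{il}|x_l^{1-q}=\mathrm o(\sigma)$, uniformly in $i$. By (17), (18) and Bernstein's inequality, applied to partial sums and then passed to the limit,
$$\mathbb P\left(|D_i'-\mathbb ED_i'|>y\sigma\sqrt{\log n}\right)\le2\exp\left(-\frac{y^2\log n}{C(1+y)}\right).$$
Choose $y$ so that the right-hand side is at most $2n^{-A-1}$, and take a union bound over the $N\le n^A$ indices. □

**Proof of Theorem 3.1.** Put $p=1-\tau_n$, and note that $\sqrt{n/\log n}=H_n^{b-\gamma}$.

(i) Since $p=\mathrm O(1/n)$, we have $\log n=\mathrm O(|\log p|)$. Proposition 3.1(iii) gives
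$$pM_n(p^{-\gamma})\le C\left[np+(pH_n)^{(b-\gamma)/b}\right].$$
Unless $pH_n\to\infty$, this is bounded along a subsequence, and Corollary 2.1(i) applies.

(ii) Eventually $k_n\le pH_n$, and so $n\le N\le H_n+1$. Thus Proposition 3.2 applies. Let $\check\xi$ be the LAWS estimator computed on the true innovations $\varepsilon_i$, $i\in I_n$, and write $\xi=\xi_{\tau_n}(\varepsilon)$. A sample expectile is translation equivariant and nondecreasing in each observation. Hence $|\widehat\xi_{\tau_n}-\check\xi|\le\max_i|D_i|$. By Proposition 3.2 and Lemma A.3, uniformly over $\mathcal D_1$,
$$\sqrt{k_n}\,\frac{|\widehat\xi_{\tau_n}-\check\xi|}\xi=\mathrm O_{\mathbb P}\left(\sqrt{k_n}\,p^\gamma N^b\sqrt{\frac{\log n}n}\right)=\mathrm O_{\mathbb P}\left(\frac{k_n^{b+1/2}}{(pH_n)^{b-\gamma}}\right)=\mathrm o_{\mathbb P}(1).$$
Because $N^b\ge\sqrt n$, the same calculation gives $\sqrt{k_n}\,p^\gamma\to0$. By Lemma A.3, it is therefore enough to prove both claims for $\check\xi/\xi$.

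For the limit law we use Theorem 2 in [2], in the array form of Lemma C.8 in [8]. Suppose that $\overline F$ is regularly varying with index $-1/\gamma$, where $\gamma<1/2$, that $\mathbb E|\min(\varepsilon,0)|^{2+\delta}<\infty$ for some $\delta>0$, and that $\tau_n\uparrow1$ with $N(1-\tau_n)\to\infty$. That result states that
$$\sqrt{N(1-\tau_n)}\,(\check\xi/\xi-1)\xrightarrow d\mathcal N\left(0,\frac{2\gamma^3}{1-2\gamma}\right).$$
These assumptions hold for every $F\in\mathcal D_1$, and $Np\sim k_n$.

For uniform consistency, note that $\check\xi$ is the zero of the decreasing function
$$G(x)=\frac1N\sum_{i\in I_n}\left[(1-2p)\max(\varepsilon_i-x,0)+p(\varepsilon_i-x)\right].$$
Its expectation vanishes at $\xi$ and has slope at most $-p$. At $x=(1\pm\eta)\xi$, with $0<\eta<1/2$, we thus have $\mp\mathbb EG(x)\ge\eta p\xi$, while
$$\operatorname{Var}G(x)\le C(\xi^{2-\alpha}+p^2)/N\le Cp\xi^2/N.$$
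Chebyshev's inequality gives $\mathbb P(|\check\xi/\xi-1|>\eta)\le C/(\eta^2k_n)\to0$. □

**Proof of Theorem 3.2.** (i) In both regimes, $\log u_n\asymp\log n$, and for large $n$,
$$n\le u_n^{\alpha+2\beta}\quad\text{and}\quad n/\log n\le u_n^{2b(\alpha+2\beta)-2}.$$
Proposition 3.1(iii) then gives $M_n(u_n)=\mathrm O(u_n^{\alpha+2\beta})$. Apply Corollary 2.1(ii).

(ii) Since $b<b^*$, the exponent $A=(\alpha+2\beta)/[2b(\alpha+2\beta)-2]$ exceeds 1. For any fixed $\eta\in(0,1]$, we thus have $n\le N\le n^A$ for large $n$. Moreover,
$$N^b\sqrt{(\log n)/n}\le\eta^bu_n.$$
Choose $\eta$ so that $C_1\eta^b\le1$. Proposition 3.2 gives the second part of (6). It also gives the first, because $N^{2b}/n\le u_n^2/\log n$. Apply Theorem 2.2.

(iii) Apply Theorem 2.2 with $I_n=\{1,\ldots,n\}$ and $\widehat\varepsilon_i=Y_i=\varepsilon_i$. □
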